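# A Short Proof of Mean-Square Convergence for the SMC-MeMBer and SMC-CBMeMBer Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the result of Lian, Li, Han, and Chen that the sequential Monte Carlo (SMC) multitarget multi-Bernoulli (MeMBer) and cardinality-balanced MeMBer (CBMeMBer) filters have mean-square errors of order $1/L$. The time and the measurements are fixed, tracks are not pruned or merged, and each track has at least $L$ particles. The assumptions are bounded likelihoods, bounded importance ratios, multinomial resampling, and nonzero denominators in the exact recursion. One elementary inequality for quotients handles every normalization in both filters. The constants are explicit, and they need no positive lower bound on the likelihood and no uniform gap between the detection probability and one. Under those two extra conditions, the original update constants are recovered. One original prediction constant is shown to be invalid and is replaced.

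## 1. Introduction

The MeMBer filter of Mahler [1] describes an unknown number of targets by a finite list of tracks, each with an existence probability and a state density. Vo et al. [2] corrected its cardinality bias, obtaining the CBMeMBer filter, and gave an SMC implementation.

Convergence results for single-target particle filters were surveyed by Crisan and Doucet [3]. The particle probability hypothesis density (PHD) filter was treated by Clark and Bell [4] and by Johansen et al. [5]. Caron et al. [6] analyzed a class of measure-valued recursions that includes the Bernoulli and PHD filters. In 2012, Lian et al. [7] established mean-square bounds for the SMC-MeMBer and SMC-CBMeMBer filters. Theirs is the only proof for these two filters that I know. It estimates each output separately, in about sixty numbered displays. Its constants are finite only if the likelihood and the survival probability are bounded away from zero and the detection probability is bounded away from one.

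The main obstacle is that the update is a quotient of sums of quotients, and the inner quotients need not be bounded. The proof below rests on two observations.

1. The error of a quotient can be estimated using the *larger* of the exact and approximate denominators. The larger outer denominator dominates every inner quotient, so the unbounded factor cancels.
2. The CBMeMBer correction factor is one minus the existence probability of a legacy track, so it needs no separate estimate.

The tools are classical. Separating sampling error from propagated error is standard [3, 8], as is the identity behind Lemma A.1. The form of that lemma with a maximum is a scalar analogue of the Massera–Schäffer inequality [9]; see [10, Theorem 8] for a related bound on Bayes' rule. Combining a track's two parameters into one measure follows [6]. The product estimate (A.2) appears in [7], and the birth bound is a case of [11, Theorem 2.1]. The contribution here is the use of the two observations to shorten the argument and weaken its conditions. Everything needed is proved below.

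## 2. MeMBer and CBMeMBer Filters

A Bernoulli component is a pair $(r_i,p_i)$, where $r_i\in[0,1]$ and $p_i$ is a probability density on a Euclidean state space. Put $\nu_i=r_ip_i$. Write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$ and $\|\varphi\|=\sup|\varphi|$. Test functions $\varphi$ are bounded and Borel measurable. Time indices are suppressed. The following recursions are (2.3)–(2.13) of [7].

*Prediction*

Let $p_S$ be the survival probability and $f$ the transition density, and set $F\varphi(x)=\int f(x'\mid x)\varphi(x')\,dx'$. Component $i$ becomes

$$
r_{P,i}=\langle\nu_i,p_S\rangle,\qquad 
\langle p_{P,i},\varphi\rangle=\frac{\langle p_i,p_SF\varphi\rangle}{\langle p_i,p_S\rangle}. \tag{2.1}
$$

Finitely many given birth components $(r_{\Gamma,i},p_{\Gamma,i})$ are then appended.

*Update*

Now let $(r_i,p_i)$, $i=1,\dots,M$, denote the predicted components, and let $p_D$ be the detection probability. For a measurement $z$, let $\psi\ge0$ be its likelihood function and $\kappa\ge0$ the clutter intensity at $z$. Whether $\psi$ includes the factor $p_D$ makes no difference below. Define

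$$
w_i=1-\langle\nu_i,p_D\rangle,\qquad 
a_i(\varphi)=\frac{\langle\nu_i,\psi\varphi\rangle}{w_i},\qquad 
a_i=a_i(1),\qquad S=\sum_{i=1}^M a_i. \tag{2.2}
$$

Each predicted component leaves a legacy component, given by

$$
1-r_{L,i}=\frac{1-r_i}{w_i},\qquad 
\langle p_{L,i},\varphi\rangle=\frac{\langle p_i,(1-p_D)\varphi\rangle}{\langle p_i,1-p_D\rangle}. \tag{2.3}
$$

Each measurement creates a component, given by

$$
r_U=\frac{S}{\kappa+S},\qquad 
\langle p_U,\varphi\rangle=\frac{\sum_i a_i(\varphi)}{S}. \tag{2.4}
$$

The CBMeMBer filter replaces $r_U$ with

$$
r_U^*=\frac{\sum_i(1-r_{L,i})\,a_i}{\kappa+S}. \tag{2.5}
$$

Since $w_i\ge1-r_i$, all these existence probabilities lie in $[0,1]$.

## 3. SMC-MeMBer and SMC-CBMeMBer Filters

Hats mark particle approximations. Thus $\hat p_i=\sum_j\omega_j\delta_{x_j}$, with nonnegative weights summing to one, and $\hat\nu_i=\hat r_i\hat p_i$. At each sampling step, the draws are independent given the past.

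*Prediction*

Draw $x_j'$ from a proposal density $q_i(\cdot\mid x_j)$, and set

$$
\hat m_i=\sum_j\omega_j\frac{f(x_j'\mid x_j)\,p_S(x_j)}{q_i(x_j'\mid x_j)}\,\delta_{x_j'},\qquad
\hat r_{P,i}=\langle\hat\nu_i,p_S\rangle,\qquad 
\hat p_{P,i}=\frac{\hat m_i}{\langle\hat m_i,1\rangle}. \tag{3.1}
$$

A birth component keeps the exact value $r_{\Gamma,i}$. Its particles are drawn from a density $b_i$ and given normalized weights proportional to $p_{\Gamma,i}/b_i$. The proposals may depend on the measurements.

*Update*

Evaluate (2.2)–(2.5) with $(\hat r_i,\hat p_i)$ in place of $(r_i,p_i)$.

*Resampling*

Keep each existence probability. Replace each particle measure by an equally weighted sample drawn from it.

A denominator in the particle algorithm may vanish. The affected outputs may then be any existence probabilities in $[0,1]$ and any normalized particle measures. The results hold for every measurable choice.

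## 4. Convergence of the Mean-Square Errors

As in [7], the measurements and particle numbers are fixed, and no tracks are pruned or merged. Expectations refer to the sampling. The following conditions are assumed at each time considered:

1. each likelihood $\psi$ is bounded;
2. there are constants $B_1,B_2$ with $p_{\Gamma,i}\le B_1b_i$ and $f\le B_2q_i$ for all $i$;
3. resampling is multinomial, as described in Section 3;
4. the exact recursion is defined, that is, its denominators $\langle p_i,p_S\rangle$, $\langle p_i,1-p_D\rangle$, and $S$ are positive.

Conditions 1–3 are Assumptions 2, 4, and 5 of [7]. Condition 4 is needed for the limiting filter to exist. Assumptions 1 and 3 of [7] are not used. For the prediction and the update, respectively, put

$$
s=\min_i\langle p_i,p_S\rangle>0,\qquad \eta=\min_i\langle p_i,1-p_D\rangle>0.
$$

Note that $w_i\ge\eta$.

Call an approximation $(\hat r,\hat p)$ of $(r,p)$ **$(c,d,L)$-accurate** if, for every test function $\varphi$,

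$$
E\big[(\hat r-r)^2\big]\le\frac cL,\qquad 
E\big[\langle\hat p-p,\varphi\rangle^2\big]\le\|\varphi\|^2\frac dL. \tag{4.1}
$$

Throughout, $\gamma=\sqrt c+\sqrt d$.

**Proposition 4.1.** *Suppose that component $i$ is $(c,d,L_i)$-accurate and has at least $L_i$ equally weighted particles. Then its prediction is $(c_P,d_P,L_i)$-accurate, where*

$$
c_P=\|p_S\|^2\gamma^2,\qquad d_P=\frac{4\|p_S\|^2(B_2+d)}{s^2}. \tag{4.2}
$$

*A birth component with at least $L$ particles is $(0,4B_1,L)$-accurate.*

**Proposition 4.2.** *Suppose that predicted component $i$ is $(c,d,L_i)$-accurate for $i=1,\dots,M$, and let $L_{\min}=\min_iL_i$. Then legacy component $i$ is $(c_L,d_L,L_i)$-accurate, where*

$$
\sqrt{c_L}=\frac{\sqrt c+\gamma\|p_D\|}{\eta},\qquad \sqrt{d_L}=\frac{2\sqrt d}{\eta}. \tag{4.3}
$$

*For each measurement, $(\hat r_U,\hat p_U)$ is $(c_U,d_U,L_{\min})$-accurate and $(\hat r_U^*,\hat p_U)$ is $(c_U^*,d_U,L_{\min})$-accurate, where*

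$$
\sqrt{c_U}=\frac{M\gamma}{\eta}\left(\frac{\|\psi\|}{S}+\|p_D\|\right),\qquad 
d_U=4c_U,\qquad 
\sqrt{c_U^*}=2\sqrt{c_U}+\sqrt{c_L}. \tag{4.4}
$$

The proofs are in Appendices A.1 and A.2. Taking $L_i$ to be the number of particles gives all eight bounds (4.5)–(4.7) and (4.10)–(4.14) of [7]. Iteration gives the convergence theorem, proved in Appendix A.3.

**Theorem 4.3.** *Assume Conditions 1–4 up to time $k$. Start either filter with the exact existence probabilities and independent samples from the initial densities. Use at least $L$ particles per component at every sampling step. Then there is a constant $C_k$, independent of the particle numbers, such that every component is $(C_k,C_k,L)$-accurate after every step up to time $k$.*

The constant $c_P$ is that of [7, (A.8)]. The next statement, proved in Appendix A.4, recovers the update constants (A.29), (A.35), (A.47), (A.55), and (A.61) of [7] under the conditions that make them finite.

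**Corollary 4.4.** *Suppose in addition that $D=\|p_D\|<1$ and $\inf\psi>0$. Put $\delta=1-D$, $n=\sum_ir_i$, and $K=M\|\psi\|/(n\inf\psi)$. Then Proposition 4.2 also holds with*

$$
\begin{gathered}
\sqrt{c_L}=\frac{(1+2D)\sqrt c+2D\sqrt d}{\delta},\qquad \sqrt{d_L}=\frac{\sqrt d}{\delta},\\
\sqrt{c_U}=\sqrt{d_U}=\frac{2\gamma K}{\delta^2},\qquad 
\sqrt{c_U^*}=\frac{\gamma K\,(4-D-Dn/M)}{\delta^3}.
\end{gathered} \tag{4.5}
$$

In particular, the observations of [7] carry over: in (4.5), $c_U^*\ge c_U$, and the last three constants decrease as the expected target number $n$ increases with the other quantities fixed. The remaining explicit constant of [7], its value (A.18) for $d_P$, cannot be recovered, because it is false in general (Example 5.2).

**Remark 4.5.** Equal weights in Proposition 4.1 correspond to the resampled particles of [7], but they are not essential. With arbitrary weights the proposition holds with $B_2d$ in place of $B_2$ in (4.2). See Appendix A.4.

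## 5. Examples

**Example 5.1.** Let $p_S$ and $p_D$ be constants in $(0,1)$, and let $\psi$ be a nondegenerate Gaussian likelihood for a nonzero linear observation of the state. Suppose that each step has a birth component with positive existence probability. Take $q_i=f$ and $b_i=p_{\Gamma,i}$, with multinomial resampling. Then Conditions 1–4 hold, so Theorem 4.3 applies. Here $\inf\psi=0$, so the constants $c_U$, $c_U^*$, and $d_U$ of [7] are infinite.

**Example 5.2.** Formula (A.18) of [7] proposes

$$
d_P=\left(\sqrt{\|p_S\|^2B_2^2+\|fp_S\|^2}+\frac{2\|p_S\|\sqrt d}{\inf p_S}\right)^2. \tag{5.1}
$$

Take $L$ independent particles from the uniform density on $[0,1]$, so that $d=1$. Let $p_S=1/20$. Let $f(\cdot\mid x)$ and $q(\cdot\mid x)$ be uniform on $[x,x+1]$ and $[x,x+10]$, respectively. The transition kernel is Feller, $B_2=10$, and (5.1) equals $(\sqrt{101}/20+2)^2<7$.

The number $N$ of predicted particles with nonzero weight is binomial with parameters $L$ and $1/10$. Given $N\ge1$, these particles are equally weighted independent draws from $p_P$, which is symmetric about $1$. For $\varphi(x)=\operatorname{sign}(x-1)$, the conditional mean-square error is therefore $1/N$. By the Cauchy–Schwarz inequality,

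$$
E\big[\langle\hat p_P-p_P,\varphi\rangle^2\big]\ge E\left[\frac{\mathbf 1_{\{N\ge1\}}}{N}\right]\ge\frac{P(N\ge1)^2}{E[N]}=\frac{10(1-0.9^L)^2}{L}>\frac7L
$$

for all $L\ge20$. Thus (5.1) fails, while (4.2) gives the valid value $44$. The estimate (A.12) of [7] does not account for the normalization of the weights. The rate $1/L$ is unaffected.

## 6. Conclusions and Future Work

Under Conditions 1–4, the mean-square bounds for both filters follow from one quotient inequality, a product estimate, and a variance computation. The constants may grow with time and with the number of components. Bounds that are uniform in time, and bounds that allow pruning and merging, are left for future work.

## Appendix

### A.

Write $\|X\|_2=E[X^2]^{1/2}$ and $\Delta_i=\hat\nu_i-\nu_i$. By homogeneity, assume $\|\varphi\|\le1$ throughout. Three elementary facts are used.

**Lemma A.1.** *If $x=uy$ and $\hat x=\hat u\hat y$ are real numbers with $y,\hat y\ge0$, then*

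$$
\max(y,\hat y)\,|\hat u-u|\le|\hat x-x|+\max(|u|,|\hat u|)\,|\hat y-y|. \tag{A.1}
$$

*Proof.* By symmetry, assume $\hat y\ge y$. Then use $\hat y(\hat u-u)=(\hat x-x)-u(\hat y-y)$. ∎

The lemma allows $\hat x=\hat y=0$ with $\hat u$ arbitrary, so it covers particle quotients of the form $0/0$.

Second, $\langle\Delta_i,g\rangle=(\hat r_i-r_i)\langle\hat p_i,g\rangle+r_i\langle\hat p_i-p_i,g\rangle$ for every test function $g$. By Minkowski's inequality, a $(c,d,L_i)$-accurate component therefore satisfies

$$
\|\langle\Delta_i,g\rangle\|_2\le\gamma\|g\|/\sqrt{L_i}. \tag{A.2}
$$

Third, suppose that the weights $\omega_j$ are determined by the past. Suppose also that, given the past, the variables $Y_j$ are independent, with means $\mu_j$ and second moments at most a constant $B$. Splitting the error into conditional variance and squared conditional bias gives, for any constant $t$,

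$$
E\Big[\Big(\sum_j\omega_jY_j-t\Big)^2\Big]\le B\,E\Big[\sum_j\omega_j^2\Big]+E\Big[\Big(\sum_j\omega_j\mu_j-t\Big)^2\Big]. \tag{A.3}
$$

### A.1. Proof of Proposition 4.1

Since $\hat r_{P,i}-r_{P,i}=\langle\Delta_i,p_S\rangle$, inequality (A.2) gives $c_P$.

Write $\langle\hat m_i,\varphi\rangle=\sum_j\omega_jY_j$ using (3.1). Given the past, $Y_j$ has mean $(p_SF\varphi)(x_j)$ and second moment at most $\|p_S\|^2\int f^2/q_i\le\|p_S\|^2B_2$. Also $\sum_j\omega_j^2\le1/L_i$ and $\|p_SF\varphi\|\le\|p_S\|$. Hence (A.3) and (4.1) give

$$
\big\|\langle\hat m_i,\varphi\rangle-\langle p_i,p_SF\varphi\rangle\big\|_2\le\|p_S\|\sqrt{(B_2+d)/L_i}. \tag{A.4}
$$

Lemma A.1, applied to the quotients in (2.1) and (3.1), yields

$$
s\,|\langle\hat p_{P,i}-p_{P,i},\varphi\rangle|\le|\langle\hat m_i,\varphi\rangle-\langle p_i,p_SF\varphi\rangle|+|\langle\hat m_i,1\rangle-\langle p_i,p_S\rangle|.
$$

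Using (A.4) for $\varphi$ and for $1$ gives $d_P$.

Birth is the same computation with $p_S=1$, $f(\cdot\mid x)=p_{\Gamma,i}$, and $q_i=b_i$. Now $F\varphi$ is constant, so the last term of (A.3) vanishes and the constant is $4B_1$. ∎

### A.2. Proof of Proposition 4.2

Recall that $w_i\ge\eta$, and note that $\hat w_i-w_i=-\langle\Delta_i,p_D\rangle$.

*Legacy components.* The two quotients in (2.3) and their particle versions have absolute value at most one. Lemma A.1 gives

$$
\begin{aligned}
\eta\,|\hat r_{L,i}-r_{L,i}|&\le|\hat r_i-r_i|+|\langle\Delta_i,p_D\rangle|,\\
\eta\,|\langle\hat p_{L,i}-p_{L,i},\varphi\rangle|&\le|\langle\hat p_i-p_i,(1-p_D)\varphi\rangle|+|\langle\hat p_i-p_i,1-p_D\rangle|.
\end{aligned}
$$

Taking $\|\cdot\|_2$ and using (4.1) and (A.2) proves (4.3).

*Measurement components.* Put $V=\max(S,\hat S)$ and

$$
e(\varphi)=\frac1\eta\sum_{i=1}^M\left(\frac{|\langle\Delta_i,\psi\varphi\rangle|}{S}+|\langle\Delta_i,p_D\rangle|\right). \tag{A.5}
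$$

By (A.2), $\|e(\varphi)\|_2\le\sqrt{c_U/L_{\min}}$.

Suppose first that every $\hat w_i$ is positive. Both $|a_i(\varphi)|$ and $|\hat a_i(\varphi)|$ are at most $V$, so Lemma A.1 gives

$$
\eta\,|\hat a_i(\varphi)-a_i(\varphi)|\le|\langle\Delta_i,\psi\varphi\rangle|+V|\langle\Delta_i,p_D\rangle|. \tag{A.6}
$$

Summing over $i$ and using $V\ge S$,

$$
\sum_i|\hat a_i(\varphi)-a_i(\varphi)|\le V\,e(\varphi). \tag{A.7}
$$

In particular, $|\hat S-S|\le Ve(1)$.

Now apply Lemma A.1 to $1-r_U=\kappa/(\kappa+S)$, to $\langle p_U,\varphi\rangle$, and to $r_U^*$. In each case $|u|,|\hat u|\le1$ and $\max(y,\hat y)\ge V$. The factor $V$ in (A.7) therefore cancels, leaving

$$
\begin{aligned}
|\hat r_U-r_U|&\le e(1),\\
|\langle\hat p_U-p_U,\varphi\rangle|&\le e(\varphi)+e(1),\\
|\hat r_U^*-r_U^*|&\le2e(1)+\sum_i\frac{a_i}{S}\,|\hat r_{L,i}-r_{L,i}|.
\end{aligned} \tag{A.8}
$$

The last line uses

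$$
|(1-\hat r_{L,i})\hat a_i-(1-r_{L,i})a_i|\le|\hat a_i-a_i|+a_i|\hat r_{L,i}-r_{L,i}|.
$$

If instead some $\hat w_i=0$, then $|\langle\Delta_i,p_D\rangle|=w_i\ge\eta$. Thus $e(\varphi),e(1)\ge1$, and (A.8) holds trivially.

The numbers $a_i/S$ are deterministic and sum to one. Taking $\|\cdot\|_2$ in (A.8) proves (4.4). ∎

### A.3. Proof of Theorem 4.3

Apply (A.3) with $Y_j$ equal to $\varphi$ at the $j$th sampled point and $B=1$. This shows that the initial components are $(0,1,L)$-accurate. It also shows that resampling turns a $(c,d,L)$-accurate component into a $(c,d+1,L)$-accurate one with equal weights.

Now apply Proposition 4.1, Proposition 4.2, and resampling at each time, with every $L_i=L$. After each step, take the largest constant over the finitely many components. None of the constants depends on the particle numbers. ∎

### A.4. Proofs of Corollary 4.4 and Remark 4.5

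These arguments are not needed for Propositions 4.1 and 4.2 or for Theorem 4.3.

*Corollary 4.4.* Since $\eta\ge\delta$, the value of $c_L$ in (4.3) is at most that in (4.5). For $d_L$, put $u=\langle p_{L,i},\varphi\rangle$. Then

$$
\langle\hat p_i,1-p_D\rangle\,\langle\hat p_{L,i}-p_{L,i},\varphi\rangle=\langle\hat p_i-p_i,\,(1-p_D)\varphi+p_Du\rangle.
$$

The first factor on the left is at least $\delta$. The test function on the right is deterministic and has norm at most one. So (4.1) gives $\sqrt{d_L}=\sqrt d/\delta$.

Next, $w_i,\hat w_i\ge\delta$, so $a_i,\hat a_i\le\|\psi\|/\delta\le V\|\psi\|/(\delta S)$. Use this bound in (A.6) in place of $V$. Then (A.7) and (A.8) hold with the second term of (A.5) multiplied by $\|\psi\|/(\delta S)$. Since $S\ge n\inf\psi$, the modified $e$ satisfies

$$
\sqrt{L_{\min}}\,\|e(\varphi)\|_2\le\frac{M\gamma\|\psi\|}{\delta S}\Big(1+\frac D\delta\Big)\le\frac{\gamma K}{\delta^2}.
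$$

This gives $c_U$ and $d_U$. Finally, $K\ge1$, $n\le M$, and the value of $\sqrt{c_L}$ in (4.3) is at most $2\gamma/\delta$. The last line of (A.8) therefore gives

$$
\sqrt{L_{\min}}\,\|\hat r_U^*-r_U^*\|_2\le\frac{2\gamma K}{\delta^2}+\frac{2\gamma}{\delta}\le\frac{\gamma K(4-2D)}{\delta^3}\le\frac{\gamma K(4-D-Dn/M)}{\delta^3}.\qquad∎
$$

*Remark 4.5.* Because $p_i$ is a density, the state space splits into Borel sets $A_1,\dots,A_N$ of $p_i$-measure $1/N$ each. Average (4.1) over the $2^N$ test functions $\sum_l\pm\mathbf 1_{A_l}$. The cross terms cancel, so

$$
\frac d{L_i}\ge E\Big[\sum_l\big(\hat p_i(A_l)-\tfrac1N\big)^2\Big]=E\Big[\sum_l\hat p_i(A_l)^2\Big]-\frac1N\ge E\Big[\sum_j\omega_j^2\Big]-\frac1N.
$$

Letting $N\to\infty$ gives $E[\sum_j\omega_j^2]\le d/L_i$. Use this in Appendix A.1 in place of $\sum_j\omega_j^2\le1/L_i$. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
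| $r_i,\ p_i,\ \nu_i$ | Existence probability, state density, and their product |
| $P,\ \Gamma,\ L,\ U$ (subscripts) | Surviving, birth, legacy, and measurement components |
| $f,\ q_i,\ b_i$ | Transition density and the two proposal densities |
| $p_S,\ p_D$ | Survival and detection probabilities |
| $\psi,\ \kappa$ | Likelihood and clutter intensity for one measurement |
| $s,\ \eta,\ S$ | Positive quantities of the exact filter that enter the constants |
| $\Delta_i$ | The error $\hat\nu_i-\nu_i$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_2$ | Supremum norm and root-mean-square norm |
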